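# Optimal and nearly optimal convergence balls for a family of deformed super-Halley methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local convergence of the deformed super-Halley iterations with parameter $\lambda\in[0,1]$ in Banach spaces. Suppose that the normalized second derivative is bounded by $\gamma$ at the solution and is $L$-Lipschitz on the ball of starting points. We obtain a larger radius of cubic convergence and a smaller error bound than those of Ye and Wang. For $\lambda=1$, and also for $L=0$, the radius and the one-step bound are optimal over all Banach spaces. In the remaining cases the radius is optimal up to a factor $1.05$, and the cubic error constant is the best possible. Under a weaker condition, involving only the first derivative on the ball, we determine the optimal radius for every $\lambda\in(0,1]$.

## 1. Introduction

Suppose that $F:\Omega\subseteq X\to Y$ is a continuously Fréchet differentiable operator, where $X,Y$ are real or complex Banach spaces and $\Omega$ is open and convex. We wish to approximate a solution $x^*$ of
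$$F(x)=0 \tag{1.1}$$
at which $F'(x^*)$ is invertible. For Newton's method, the optimal radius of a ball $\mathbf B(x^*,r)$ of safe starting points is known from the work of Traub and Woźniakowski [11] and Wang [12].

Less is known for cubic methods. The Euler-Halley family with parameter $\alpha$ was treated by Wang and Li [13] and by Huang and Ma [8]. The latter found the optimal radius for $\alpha\le0$ and a lower estimate for $\alpha>0$; the super-Halley method is the case $\alpha=1$. Refinements using additional Lipschitz information appear in [1, 3].

Ezquerro and Hernández [4, 5] removed the second derivative from the super-Halley method as follows.

**Algorithm 1.1.** Choose $\lambda\in(0,1]$ and $x_0\in\Omega$. For $n=0,1,\dots$, compute
$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\qquad z_n=x_n+\lambda(y_n-x_n),\\
H_n&=\lambda^{-1}F'(x_n)^{-1}[F'(z_n)-F'(x_n)],\\
x_{n+1}&=y_n-\tfrac12H_n(I+H_n)^{-1}(y_n-x_n).
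\end{aligned}$$

The value $\lambda=2/3$ gives Jarratt's method [9], and $\lambda=1$ gives the harmonic mean Newton method [7, 10]. We include the super-Halley method as the case $\lambda=0$, with $H_n=F'(x_n)^{-1}F''(x_n)(y_n-x_n)$.

Ye and Wang [14] assumed that $F$ is twice differentiable on $\mathbf B(x^*,r)\subseteq\Omega$, with
$$\|F'(x^*)^{-1}F''(x^*)\|\le\gamma,\qquad \|F'(x^*)^{-1}[F''(x')-F''(x)]\|\le L\|x'-x\| \tag{1.2}$$
for $x,x'$ in that ball, and proved cubic convergence for an explicit radius $r=r_\lambda$. Argyros and George [2] later gave convergence balls for deformed Euler-Halley methods under hypotheses on $F'$ alone. As far as we know, the optimal radius has not been found for any member of Algorithm 1.1.

Call $r$ *admissible* if, for all $X,Y$ and all $F$ satisfying (1.2) on $\mathbf B(x^*,r)$, the algorithm is well defined and converges to $x^*$ from every point of that ball. The *optimal radius* $R_\lambda^*$ is the supremum of the admissible $r$. As in [14], the Lipschitz condition is imposed only on the ball in question, and optimality is always meant in this sense.

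In Sections 3 and 4 we find an explicit $R_\lambda>r_\lambda$ such that
$$R_\lambda\le R^*_\lambda\le1.05\,R_\lambda\quad(0\le\lambda\le1),\qquad \max_\lambda R_\lambda^*=R_1^*=R_1 .$$
The cubic error constant $\gamma^2+(\frac16+\frac\lambda4)L$ of [14] is replaced by the best possible constant $c_\lambda L$, which does not involve $\gamma$. The exact value of $R^*_\lambda$ for $\lambda<1$ and $L>0$ remains open. In Section 5 we find the optimal radius for every $\lambda\in(0,1]$ under a condition weaker than (1.2). Section 6 contains an application.

## 2. Preliminaries

In Sections 2–4, let $\gamma,L\ge0$, $\gamma+L>0$, $\lambda\in[0,1]$ and $\nu=1-\lambda$. Define
$$\kappa(\tau)=-\tau^2\quad(0\le\tau\le\nu),\qquad \kappa(\tau)=(1-\tau)(\tau-\nu/\lambda)\quad(\nu<\tau\le1).$$
Then $\int_0^1\kappa=\frac\lambda2-\frac13$, and
$$c_\lambda:=\frac12\int_0^1|\kappa|=\begin{cases}\frac16-\frac\lambda4,&\lambda\le\frac12,\\[2pt] \frac16-\frac\lambda4+\frac16\left(2-\frac1\lambda\right)^3,&\lambda\ge\frac12.\end{cases}$$
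For $\lambda\ge\frac12$, the inequality $2-\frac1\lambda\le\lambda$ gives $c_\lambda\le\frac16-\frac\lambda4+\frac{\lambda^3}6\le\frac1{12}$. In particular $c_\lambda\le\frac16$ for all $\lambda$.

The following quantities are functions of $t\ge0$, whose argument we usually omit. Put $g=\gamma t$ and $l=Lt^2$, and let $t_*$ be the positive root of $g+l/2=1$. On $[0,t_*)$ define
$$\sigma=\frac{g/2+l/3}{1-g-l/2},\qquad\text{so that}\qquad \sigma=g\left(\tfrac12+\sigma\right)+l\left(\tfrac13+\tfrac\sigma2\right). \tag{2.1}$$
Note that $\sigma\le1$ implies $l\le6/5$. Set
$$\begin{gathered}
d=\tfrac12\nu^2l,\qquad j=\tfrac12\lambda\nu l,\qquad v=\tfrac12\lambda l\sigma^2,\\
k_0=(g+\nu l)\sigma+v,\qquad k=k_0+j,\qquad \Delta=1-d-k,\\
a=2c_\lambda l+\tfrac12\lambda^2l\sigma,\qquad b=g\left(\tfrac12+\sigma\right)+l\left(\tfrac16+\tfrac\nu2+\tfrac{1-\lambda^2}2\sigma\right),\\
b_0=\frac{g(\frac12+\sigma)+\frac16\lambda l+\nu l(\frac23+\sigma)}{1+\nu l/2}.
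\end{gathered}$$
From (2.1) and $d+j=\nu l/2$ we get
$$a_0:=\sigma-b=l\left(\tfrac\lambda2-\tfrac13\right)+\tfrac12\lambda^2l\sigma,\qquad |a_0|\le a\le\sigma, \tag{2.2}$$
$$\delta:=b-b_0=\frac{jb-da_0}{1+d+j}=\frac{\nu l\,(b-\nu\sigma)}{2+\nu l}\ge0. \tag{2.3}$$
The function $\Delta$ decreases strictly from $1$ to $-\infty$. Let $\bar r$ be its zero, and define on $[0,\bar r)$
$$\Phi_\lambda(t)=\frac t2\left(a+\frac{da+kb+v}{\Delta}\right),\qquad \Psi_\lambda(t)=\frac t2\left(a+\frac{k_0b_0+v}{\Delta}\right). \tag{2.4}$$

**Lemma 2.1.** *The following assertions hold.*

(i) *$\Psi_\lambda\le\Phi_\lambda$, with equality if $\lambda=1$ or $L=0$. Both functions are $c_\lambda Lt^3+O(t^4)$ as $t\to0$, and $\Phi_\lambda(t)/t^3$ is nondecreasing.*

(ii) *$\Phi_\lambda(t)/t$ and $\Psi_\lambda(t)/t$ increase strictly from $0$ to $\infty$ on $(0,\bar r)$. Hence $\Phi_\lambda$ and $\Psi_\lambda$ have unique positive fixed points, denoted by $R_\lambda$ and $\bar R_\lambda$, and $R_\lambda\le\bar R_\lambda$.*

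(iii) *$\sigma(R_\lambda)\le1$.*

*Proof.* (i) We have $k_0\le k$ and $b_0\le b$, and $d=j=\delta=0$ when $\nu L=0$. The functions $\sigma,a,b,d,k_0,k,v$ and $1/\Delta$ are power series in $t$ with nonnegative coefficients. Moreover $\sigma,b=O(t)$, $a,d,k=O(t^2)$ and $v=O(t^4)$. This gives (i).

(ii) The functions $k_0/t^2$, $t^2/(1+\nu l/2)$ and the numerator of $b_0$ are positive and increasing. Hence so is $k_0b_0$, and (ii) follows from (2.4).

(iii) It suffices to show that $\Phi_\lambda(t)\ge t$ whenever $t<\bar r$ and $\sigma(t)=1$. The required inequality is $a(1-k)+kb+v\ge2\Delta$. Here $g=\frac23-\frac59l$, so
$$\tfrac23-\tfrac l{18}+\tfrac{\nu l}2=k_0\le k\le1-\Delta=\tfrac23-\tfrac l{18}+\nu l .$$
Thus $0<2k-1\le\frac13+2\nu l$. Also $k<1$, $b=1-a_0$, $a_0\le\frac23l$ and $l\le\frac65$. Therefore
$$a(1-k)+kb+v\ge k+v-a_0(2k-1)\ge\tfrac23+\tfrac29l-\tfrac85\nu l\ge\tfrac23+\tfrac19l-2\nu l=2\Delta.\qquad\square$$

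**Lemma 2.2.** $\bar R_\lambda\le1.05\,R_\lambda$.

*Proof.* We may assume $1.05R_\lambda<\bar r$. Plain letters denote values at $R_\lambda$, and hats denote values at $1.05R_\lambda$. We have $(2-a)\Delta=da+jb+k_0b+v$. Since $\hat a\ge a$ and $\hat v\ge v$, it is enough to prove $(2-a)\hat\Delta\le\hat k_0\hat b_0+v$, that is,
$$(2-a)(\Delta-\hat\Delta)+(\hat k_0\hat b_0-k_0b_0)\ge da+jb+k_0\delta. \tag{2.5}$$

Put $Z=\nu l\sigma/2$. We first show that
$$da+jb\le Z(1-a/2). \tag{2.6}$$
This follows from $(\nu+\sigma/2)a\le\nu\sigma+\lambda a_0$. Using $\sigma\ge l(\frac13+\frac\sigma2)$ on the right and $\sigma^2\le\sigma$ on the left, we see that it suffices to have
$$2\nu c_\lambda\le\tfrac13-\tfrac23\lambda+\tfrac12\lambda^2,\qquad c_\lambda\le\tfrac12-\tfrac12\lambda-\tfrac34\lambda^2+\lambda^3.$$
For $\lambda\le\frac12$, the first inequality holds with difference $\lambda/6$, and the right side of the second is at least $\frac3{16}$. For $\lambda\ge\frac12$, both left sides are at most $\frac1{12}$ and both right sides are at least $\frac19$. This proves (2.6). By (2.2) and (2.3), we also have
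$$(1+\nu l/2)\,\delta\le da+jb\le Z. \tag{2.7}$$

Since $g+l\ge2\sigma(1-g-l/2)$, we have $1-\hat g-\hat l/2\le(1-g-l/2)(1-0.1\sigma)$. Hence $\hat\sigma\ge\sigma(1.05+0.1\sigma)$. From $1-\Delta=\nu l(\frac12+\sigma)+g\sigma+v$ we now obtain
$$\Delta-\hat\Delta\ge\nu l\left[1.1025\left(\tfrac12+\hat\sigma\right)-\tfrac12-\sigma\right]\ge\nu l\,(0.05+0.157\sigma+0.11\sigma^2)\ge0.6Z .$$

In passing from $R_\lambda$ to $1.05R_\lambda$, $k_0$ is multiplied by at least $1.1025$. As $\nu l/2\le0.6$, the quotient $k_0/(1+\nu l/2)$ is multiplied by at least $1.06$. Consequently
$$\begin{aligned}\hat k_0\hat b_0-k_0b_0&\ge\frac{k_0\nu l}{1+\nu l/2}\left[1.06\cdot1.1025\left(\tfrac23+\hat\sigma\right)-\tfrac23-\sigma\right]\\&\ge\frac{0.11\,k_0\nu l\,(1+\sigma)^2}{1+\nu l/2}\ge0.8\,k_0\delta,\end{aligned}$$
where the last step uses (2.7). By (2.6), the left side of (2.5) is therefore at least $1.2(da+jb)+0.8k_0\delta$. Since $k_0<1$, (2.7) gives $k_0\delta\le da+jb$, and (2.5) follows. $\square$

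**Lemma 2.3.** *If $L>0$ and $\lambda<1$, then $\bar R_\lambda<R_1$.*

*Proof.* Take $t=R_1$, so that $\sigma\le1$. A subscript $1$ marks the quantities belonging to the parameter value $1$. Thus $(2-a_1)\Delta_1=k_1b_1+v_1$. We may assume $\Delta>0$, and we must show $(2-a)\Delta<k_0b_0+v$. The definitions and (2.2) give
$$\begin{gathered}k_0\ge k_1,\qquad b_0=\frac{b_1+\nu l(\frac12+\sigma)}{1+\nu l/2}\ge b_1,\qquad v_1-v=\tfrac12\nu l\sigma^2,\\ a_1-a\le a_1-a_0\le\nu l\left(\tfrac12+\sigma\right),\qquad \Delta_1-\Delta=\nu l\left(\tfrac12+\sigma-\tfrac12\sigma^2\right).\end{gathered}$$
Since $(2-a)\Delta-(2-a_1)\Delta_1=(a_1-a)\Delta-(2-a_1)(\Delta_1-\Delta)$ and $\Delta\le1-k_1$, it suffices that
$$(2-a_1)\left(\tfrac12+\sigma-\tfrac12\sigma^2\right)-\left(\tfrac12+\sigma\right)(1-k_1)-\tfrac12\sigma^2>0.$$
By (2.1), $a_1\le0.8\sigma$ and $k_1\ge\sigma^2(g+l/2)\ge0.6\sigma^3$. So the left side is at least
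$$0.5+0.6\sigma-2.3\sigma^2+0.7\sigma^3+0.6\sigma^4\ge\left(2\sqrt{0.3}+2\sqrt{0.42}-2.3\right)\sigma^2>0.\qquad\square$$

## 3. Convergence of the algorithm

Replacing $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$ only translates the iterates. In the lemmas and proofs below we therefore take $Y=X$, $x^*=0$ and $F'(0)=I$. We write one step as $x\mapsto x_+$, with intermediate points $y$ and $z=\nu x+\lambda y$, and put $A=F'(x)$ and $M=A(I+H)$. The step then has the classical form (cf. [7, 9])
$$2x_+=y+x-M^{-1}F(x). \tag{3.1}$$
We shall compare $M$ with $I$ rather than with $A$, which removes the restriction $\|H\|<1$ used in [14].

For $w\in\{x,y\}$, define the linear operators
$$\begin{gathered}T_w=\int_0^1[F''(\nu x+\tau\lambda w)-F''(\nu x)]w\,d\tau,\qquad D=\int_0^\nu[F''(\nu x)-F''(\tau x)]x\,d\tau,\\ K=F''(\nu x)y+T_y-\nu T_x,\qquad \Gamma(\tau)=F''(\tau x)x .\end{gathered}$$

**Lemma 3.1.** *Let $t=\|x\|<\bar r$, and let (1.2) hold on $\mathbf B(0,r)$ for some $r>\max\{t,\sigma t\}$. Then $x_+$ is well defined, $M=I-D+K$, and*
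$$2x_+=\alpha+M^{-1}(D\alpha+K\beta+T_yx), \tag{3.2}$$
*where, with a Riemann-Stieltjes integral,*
$$\alpha=\int_0^1\kappa(\tau)\,d\Gamma(\tau)\,x-\lambda T_xy,\qquad\beta=y-\alpha. \tag{3.3}$$
*Moreover, $\|x_+\|\le\Phi_\lambda(t)$.*

*Proof.* The map $\Gamma$ is $l$-Lipschitz on $[0,1]$, and $\|\Gamma(0)\|\le g$. Taylor's formula gives
$$A=I+\int_0^1\Gamma(\tau)\,d\tau,\qquad F(x)=x+\int_0^1(1-\tau)\Gamma(\tau)x\,d\tau. \tag{3.4}$$
Hence $\|A-I\|\le g+l/2<1$ and $Ay=Ax-F(x)=\int_0^1\tau\Gamma(\tau)x\,d\tau$. It follows that $\|y\|\le\sigma t$, so all the points used above lie in the ball. By (1.2),
$$\|D\|\le d,\qquad\|T_x\|\le\lambda l/2,\qquad\|T_y\|\le v,\qquad\|K\|\le k. \tag{3.5}$$

We have $F'(\nu x)=I-D+\nu\Gamma(\nu)$ and $F'(\nu x+\lambda w)=F'(\nu x)+\lambda F''(\nu x)w+\lambda T_w$. Taking $w=x$ and $w=y$ yields
$$A=I-D+\Gamma(\nu)+\lambda T_x,\qquad M=A+F''(\nu x)(y-x)+T_y-T_x=I-D+K. \tag{3.6}$$
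These formulas also hold for $\lambda=0$. By the Banach lemma, $M$ is invertible and $\|M^{-1}\|\le1/\Delta$.

Integration by parts gives
$$Ax+x-2F(x)=\int_0^1\tau(1-\tau)\,d\Gamma\,x,\qquad D=\int_0^\nu\tau\,d\Gamma,\qquad\lambda T_x=\int_\nu^1(1-\tau)\,d\Gamma .$$
Thus the integral in (3.3) equals $Ax+x-2F(x)-Dx-\nu T_xx$. Since $y=Ax-F(x)-(A-I)y$, (3.6) shows that
$$\beta=F(x)-x+Dx+\nu T_xx-(\Gamma(\nu)-D)y. \tag{3.7}$$
By the symmetry of $F''(\nu x)$, this means $F(x)-Mx=\beta-Dy-T_yx$. Now (3.1) gives
$$M(2x_+-\alpha)=M\beta-(F(x)-Mx)=(K-D)\beta+Dy+T_yx,$$
which is (3.2).

Finally, $\|\alpha\|\le at$ by (3.3) and (3.5). We also have $\|F(x)-x\|\le(\frac g2+\frac l6)t$ and
$$\|\Gamma(\nu)-D\|=\Big\|\lambda\Gamma(\nu)+\int_0^\nu\Gamma(\tau)\,d\tau\Big\|\le g+\tfrac12(1-\lambda^2)l .$$
So (3.7) gives $\|\beta\|\le bt$. Inserting these bounds into (3.2) proves $\|x_+\|\le\Phi_\lambda(t)$. $\square$

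**Theorem 3.2.** *Let $\lambda\in[0,1]$, and let (1.2) hold on $\mathbf B(x^*,r)$ with $r\le R_\lambda$. If $0<t_0=\|x_0-x^*\|<r$, then Algorithm 1.1 is well defined and converges cubically to $x^*$. More precisely, for all $n\geq0$,*
$$\|x_{n+1}-x^*\|\le\Phi_\lambda(\|x_n-x^*\|), \tag{3.8}$$
$$\|x_n-x^*\|\le q^{3^n-1}t_0, \tag{3.9}$$
*where $q=\sqrt{\Phi_\lambda(t_0)/t_0}<1$.*

*Proof.* Suppose that $t_n=\|x_n\|\le t_0$. Then $\sigma(t_n)\le1$ by Lemma 2.1(iii), so Lemma 3.1 applies and gives (3.8). By Lemma 2.1(i) and (ii), $t_{n+1}\le q^2t_n^3/t_0^2\le t_0$. Induction yields (3.9). $\square$

We now compare this with [14, Theorem 3.4], where $\gamma,L,\lambda>0$. Put
$$h=1-g-\frac l2,\qquad S=1+\sigma,\qquad E=\frac{g+l}h,\qquad U=1-ES-\frac{\lambda lS^2}{2h}.$$
In our notation, the function defined in [14, (2.5)] on the interval where $U>0$ is
$$P_\lambda(t)=\frac t2\left(\frac l{3h}+\sigma E+\frac{\lambda lS^3}{2hU}+\frac{ES(\sigma+1-U)}U\right).$$
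That theorem gives (3.9) with $P_\lambda$ in place of $\Phi_\lambda$, and its radius $r_\lambda$ is the positive fixed point of $P_\lambda$.

**Proposition 3.3.** *We have $\Phi_\lambda(t)<P_\lambda(t)$ for every $t>0$ in the domain of $P_\lambda$. In particular, $R_\lambda>r_\lambda$.*

*Proof.* If $U>0$, then $2\sigma\le E<1$. Hence $d+k\le(g+l)S\le ES\le1-U$, and so $\Delta\ge U$. By (2.2), $\max\{a,b\}\le\sigma+l/3\le\sigma+1-U$. It remains to add the inequalities
$$2c_\lambda l\le\frac l{3h},\qquad\frac{\lambda^2l\sigma}2<\sigma E,\qquad\frac v\Delta\le\frac{\lambda lS^3}{2hU},\qquad\frac{da+kb}\Delta\le\frac{ES(\sigma+1-U)}U.\qquad\square$$

## 4. Optimality of the convergence radius

We use the fact that the norm of a multilinear map on $\mathbb R^N$ with the $\ell_1$ norm is the largest norm of its values on tuples of unit coordinate vectors.

**Lemma 4.1.** *Let $0<t<\bar r$. There is a map $F$ on $(\mathbb R^4,\|\cdot\|_1)$, with $F(0)=0$ and $F'(0)=I$, which satisfies (1.2) on the whole space and for which the step from $x=te_1$ gives $\|x_+\|\ge\Psi_\lambda(t)$ and $x_+\ne z$.*

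*Proof.* For $w\in\mathbb R^4$ write $\xi=w_1$, $\eta=w_2+w_3$ and $\zeta=w_4$. Let $\varphi$ be the piecewise cubic $C^2$ function with $\varphi(0)=\varphi'(0)=\varphi''(0)=0$ whose third derivative is $L$ on $\{\xi\in(0,t):\kappa(\xi/t)<0\}$ and $0$ elsewhere. Define
$$\begin{aligned}F(w)={}&w+\left[\tfrac\gamma2\xi^2+\tfrac L6\xi^3-\left(\gamma\xi+\tfrac L2\xi^2\right)\eta\right]e_2+\varphi(\xi)(e_3-e_2)\\&+\left[\tfrac\gamma2\eta^2+\tfrac L2\xi\eta^2+\tfrac L6\eta^3-\left(\gamma\eta-\tfrac L2\xi^2+L\xi\eta+\tfrac L2\eta^2\right)\zeta\right]e_4 .\end{aligned}$$
Each second partial derivative at $0$ is $0$ or $\pm\gamma e_i$. The map $F''$ is continuous and piecewise affine, and on each piece every third partial derivative of $F$ is $0$ or $\pm Le_i$. Hence (1.2) holds everywhere, and Lemma 3.1 applies.

All the operators $D,K,T_x,T_y$ depend on their arguments only through $(\xi,\eta,\zeta)$. Solving $Ay=Ax-F(x)$ shows that this triple is $(0,\sigma t,0)$ for $y$. Differentiation gives
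$$\begin{gathered}De_2=-de_2,\qquad De_4=de_4,\qquad Ke_2=je_2+k_0e_4,\qquad Ke_4=-ke_4,\\ T_xy=-\tfrac12\lambda l\sigma t\,e_2,\qquad T_yx=vt\,e_4 .\end{gathered}$$
Further, $\Gamma'(\tau)x$ equals $lte_3$ where $\kappa<0$ and $lte_2$ where $\kappa>0$. By (3.3),
$$\alpha=\tfrac t2\left[(a+a_0)e_2-(a-a_0)e_3\right].$$
The triples of $\alpha$ and $\beta$ are thus $(0,a_0t,0)$ and $(0,bt,0)$, and
$$D\alpha+K\beta+T_yx=t\left[(jb-da_0)e_2+(k_0b+v)e_4\right].$$
Since $Me_2=(1+d+j)e_2+k_0e_4$ and $Me_4=\Delta e_4$, (3.2) and (2.3) give
$$2x_+=\alpha+t\delta\,e_2+t\,\frac{k_0b_0+v}\Delta\,e_4 .$$
Therefore $\|x_+\|=\Psi_\lambda(t)+t\delta/2\ge\Psi_\lambda(t)$. The fourth coordinate of $x_+$ is positive, while that of $z$ is zero. $\square$

**Theorem 4.2.** *For the class of operators satisfying (1.2), the following assertions hold.*

(i) *$R_\lambda\le R^*_\lambda\le\bar R_\lambda\le1.05\,R_\lambda$ for every $\lambda\in[0,1]$.*

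(ii) *If $\lambda=1$ or $L=0$, then $R^*_\lambda=R_\lambda$, and for each $t_0\in(0,R_\lambda)$ some operator gives equality in (3.8) at $n=0$.*

(iii) *If $L>0$ and $\lambda<1$, then $R^*_\lambda<R^*_1$.*

(iv) *An estimate $\|x_1-x^*\|\le Ct_0^3+o(t_0^3)$ holds uniformly over the class if and only if $C\ge c_\lambda L$.*

*Proof.* Theorem 3.2 shows that $R_\lambda$ is admissible. Let $r>\bar R_\lambda$. By Lemma 2.1(ii) there is $t<\min\{r,\bar r\}$ with $\Psi_\lambda(t)>r$. Take $F$ from Lemma 4.1 and $x_0=te_1$, so that $\|x_1\|>r$ and $x_1\ne z_0$.

Choose a neighbourhood of $x_1$ that avoids $z_0$ and $\overline{\mathbf B(0,r)}$. Using a smooth cutoff, change $F$ inside it so that $F(w)=w-x_1$ near $x_1$. Condition (1.2) on the ball and the first step are unaffected, but now $x_n=x_1\ne0$ for all $n\ge1$. Hence $r$ is not admissible, and $R_\lambda^*\le\bar R_\lambda$.

Assertion (i) now follows from Lemma 2.2, and (iii) from Lemma 2.3. Assertions (ii) and (iv) follow from (3.8) and Lemmas 2.1(i) and 4.1. $\square$

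**Remark 4.3.** For $L=0$ we get $R_\lambda=2/(3\gamma)$ for all $\lambda$. Convergence in this special case already follows from [11], since a super-Halley step on a quadratic operator consists of two Newton steps (cf. [6]). For the super-Halley, Jarratt and harmonic mean methods, the constant $c_\lambda$ is $\frac16$, $\frac1{48}$ and $\frac1{12}$, respectively.

## 5. Convergence under a weaker condition

Let $\lambda\in(0,1]$, $\nu=1-\lambda$, $\mu=\nu/\lambda$ and $\gamma\ge0$, and let $\omega$ be an increasing homeomorphism of $[0,\infty)$. We assume only that there is a symmetric bilinear map $B:X\times X\to X$ with $\|B\|\le\gamma$ and
$$\|F'(x^*)^{-1}F'(x)-I-B(x-x^*)\|\le\omega(\|x-x^*\|)\qquad\text{for }x\in\mathbf B(x^*,r). \tag{5.1}$$
For $L>0$, (1.2) implies (5.1) with $\omega(t)=Lt^2/2$. For $\gamma=0$ and linear $\omega$, (5.1) is the center Lipschitz condition on $F'$.

For $t$ with $\gamma t+\omega(t)<1$, put
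$$\begin{gathered}p=\omega(t),\qquad\bar\omega=\int_0^t\omega,\qquad s=\frac{\gamma t^2/2+pt+\bar\omega}{1-\gamma t-p},\\ p_1=\omega(\nu t+\lambda s),\qquad\Lambda=1-\gamma s-\mu p-p_1/\lambda .\end{gathered}$$
The function $\Lambda$ decreases strictly from $1$ to $-\infty$; let $\bar t$ be its zero. For indices $i\in\{1,2,3\}\times\{0,1,\dots\}$ define
$$\begin{aligned}m_{1,n}&=\left(\tfrac\gamma2t^2+\gamma ts\right)p^n,&m_{2,n}&=\bar\omega p^n,&m_{3,n}&=tp^{n+1},\\ \theta_{1,n}&=(-\mu)^n,&\theta_{2,n}&=-(-\mu)^n,&\theta_{3,n}&=\mu(-\mu)^n,\end{aligned}$$
and, for $t<\bar t$,
$$\Theta_\lambda(t)=\frac12\sum_i|1-\theta_i|m_i+\frac1{2\Lambda}\Big[\frac{p_1}\lambda\Big(t+\sum_i|\theta_i|m_i\Big)+\frac\gamma2\sum_{i,i'}|\theta_i+\theta_{i'}|m_im_{i'}\Big].$$
The series converge because $p<1$ and $\mu p<1$. Both $s(t)/t$ and $\Theta_\lambda(t)/t$ increase strictly and continuously from $0$ to $\infty$ on their domains. Let $\rho_\lambda$ be the smaller of the positive fixed points of $s$ and $\Theta_\lambda$.

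**Theorem 5.1.** *Let $\lambda\in(0,1]$.*

(i) *Suppose that (5.1) holds with $r\le\rho_\lambda$, and let $0<t_0=\|x_0-x^*\|<r$. Then Algorithm 1.1 is well defined, converges superlinearly to $x^*$, and satisfies*
$$\|x_{n+1}-x^*\|\le\Theta_\lambda(\|x_n-x^*\|).$$
*If $\omega(t)/t^2$ is nondecreasing, then (3.9) holds with $q=\sqrt{\Theta_\lambda(t_0)/t_0}<1$.*

(ii) *Over all Banach spaces, $\rho_\lambda$ is the optimal radius under (5.1), and the bound $\Theta_\lambda(t)$ cannot be lowered at any $t\in(0,\rho_\lambda)$.*

*Proof.* (i) Write $F(w)=w+\frac12B(w,w)+G(w)$, so that $\|G'(w)\|\le\omega(\|w\|)$. Let $t=\|x\|<r$ and $V=G'(x)$. Then $A=I+Bx+V$ and $Ay=\frac12B(x,x)+Vx-G(x)$. Hence $\|y\|\le s\le t$, and $z$ lies in the ball. With $V_1=G'(z)$ we have $\|V_1\|\le p_1$ and
$$M=I+By-\mu V+V_1/\lambda,\qquad\|M^{-1}\|\le1/\Lambda .$$

Put $u_1=\frac12B(x,x)-B(x,y)$, $u_2=-G(x)$ and $u_3=Vx$. Then
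$$(I+V)y=u_1+u_2+u_3,\qquad F(x)-Mx=u_1-u_2+\mu u_3-V_1x/\lambda .$$
For $i=(h,n)$ let $y^i=(-V)^nu_h$, so that $\|y^i\|\le m_i$. The Neumann series give
$$y=\sum_iy^i,\qquad\beta:=(I-\mu V)^{-1}(u_1-u_2+\mu u_3)=\sum_i\theta_iy^i .$$
Since $M\beta-(F(x)-Mx)=B(y,\beta)+V_1(x+\beta)/\lambda$, formula (3.1) and the symmetry of $B$ yield
$$2x_+=\sum_i(1-\theta_i)y^i+M^{-1}\Big[\frac1\lambda V_1\Big(x+\sum_i\theta_iy^i\Big)+\frac12\sum_{i,i'}(\theta_i+\theta_{i'})B(y^i,y^{i'})\Big]. \tag{5.2}$$
Thus $\|x_+\|\le\Theta_\lambda(t)$, and superlinear convergence follows by induction.

Suppose that $\omega(t)/t^2$ is nondecreasing. Then so are $p_1/t^2$, every $m_i/t^2$, and every $m_i/t^3$ with $i\ne(1,0)$. As $\theta_{1,0}=1$, the function $\Theta_\lambda(t)/t^3$ is nondecreasing, and (3.9) follows as in Theorem 3.2.

(ii) Fix $t\in(0,\bar t)$, $\varepsilon\in(0,1)$ and $N\in\mathbb N$. Let $X$ be the real $\ell_1$ space with basis $e_0$, $e_*$ and $e_i$, where $i=(h,n)$ and $n\le N$. Put $x=te_0$, $\tilde p=(1-\varepsilon)p$ and $e_{h,N+1}=0$. Define a symmetric $B$, zero on the unlisted pairs, and an operator $V$ by
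$$\begin{gathered}B(e_0,e_0)=\gamma e_{1,0},\qquad B(e_0,e_i)=-\gamma e_{1,0},\\ B(e_i,e_{i'})=\gamma\operatorname{sgn}(\theta_i+\theta_{i'})e_*,\qquad B(e_i,e_*)=-\gamma e_*,\\ Ve_0=\tilde pe_{3,0},\qquad Ve_{h,n}=-\tilde pe_{h,n+1},\qquad Ve_*=\tilde pe_* .\end{gathered}$$
Prescribe $G'(x)=V$ and $G(x)=-(1-\varepsilon)\bar\omega e_{2,0}$. These data determine $y$ and $z$.

On the span of the $e_i$, the matrix $I-A$ has nonnegative entries. The vector $Ax-F(x)$ lies in that span and has nonnegative coordinates, so the same is true of $y$. It follows that $y^i=\tilde m_ie_i$ with $0\le\tilde m_i\le m_i$, and that $\tilde s=\|y\|$ satisfies
$$\tilde s=(1+\tilde p+\dots+\tilde p^N)\left[\tfrac\gamma2t^2+\gamma t\tilde s+(1-\varepsilon)(\bar\omega+pt)\right].$$
Hence $\tilde s\to s$ and $\tilde m_i\to m_i$ as $\varepsilon\to0$ and $N\to\infty$. Also $\|z\|=\nu t+\lambda\tilde s$ and $z\notin\{0,x\}$. With $\tilde p_1=(1-\varepsilon)\omega(\|z\|)$, prescribe $G'(z)=V_1$, where
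$$V_1e_0=\tilde p_1e_*,\qquad V_1e_i=\tilde p_1\operatorname{sgn}(\theta_i)e_*,\qquad V_1e_*=-\tilde p_1e_* .$$

To realize these data we use the standard logarithmic cutoff. Start from
$$G_0(w)=-(1-\varepsilon)\Big(\int_0^{|w_0|}\omega\Big)e_{2,0},$$
where $w_0$ is the $e_0$-coordinate of $w$. This map is $C^1$, and $\|G_0'(w)\|\le(1-\varepsilon)\omega(\|w\|)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi(w)=\psi(\varepsilon_1\log\|w\|_2)$, $\chi(0)=1$, and
$$G(w)=G_0(w)+\chi(w-x)[V-G_0'(x)](w-x)+\chi(w-z)[V_1-G_0'(z)](w-z).$$
As $\varepsilon_1\downarrow0$, the support of $\chi$ shrinks to $\{0\}$ and $\sup_w\|\chi'(w)\|\|w\|\to0$. On the support around $x$, the derivative $G'(w)$ is therefore within $o(1)$ of a convex combination of $G_0'(x)$ and $V$. Both have norm at most $(1-\varepsilon)\omega(\|x\|)$. The same argument applies around $z$. For small $\varepsilon_1$, then, $G$ has the prescribed data and (5.1) holds on all of $X$.

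For this operator, $Me_*=(1-\gamma\tilde s-\mu\tilde p-\tilde p_1/\lambda)e_*$, and every term in the square brackets of (5.2) is a nonnegative multiple of $e_*$. Thus $\|x_+\|$ is given exactly by the formula for $\Theta_\lambda(t)$, with $m_i,s,p,p_1$ replaced by $\tilde m_i,\tilde s,\tilde p,\tilde p_1$. By dominated convergence, $\|x_+\|\to\Theta_\lambda(t)$. Moreover $x_+\ne z$, since only $x_+$ has a nonzero $e_*$-coordinate.

Finally, let $r>\rho_\lambda$. If $r$ exceeds the fixed point of $\Theta_\lambda$, choose $t<\min\{r,\bar t\}$ with $\Theta_\lambda(t)>r$ and argue as in Theorem 4.2. Otherwise $r<\bar t$ and $s(r)>r$, so some $t<r$ satisfies $\nu t+\lambda s(t)>r$. The construction then gives an example with $\|z\|>r$. Change $F$ near $z$, outside the closed ball, so that $F'(z)=\nu F'(x)$. Then $M=0$ and the first step is undefined. In either case $r$ is not admissible. $\square$

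Since $\mu\,\omega(\rho_\lambda)<1$, we have $\rho_\lambda\to0$ as $\lambda\to0$. Thus Theorem 5.1 does not replace Theorem 3.2 when (1.2) is available.

## 6. Application to a nonlinear integral equation of Hammerstein type

We take an instance of the equation considered in [14, Section 4]. On $C[0,1]$ with the uniform norm, let
$$[F(x)](s)=x(s)-1+\tfrac12s(1-s)-\int_0^1\mathcal G(s,\tau)\,x(\tau)^3\,d\tau,\qquad\mathcal G(s,\tau)=\min\{s,\tau\}-s\tau .$$
Since $\int_0^1\mathcal G(s,\tau)\,d\tau=\frac12s(1-s)\le\frac18$, the function $x^*\equiv1$ is a zero of $F$, and
$$\|I-F'(x^*)\|\le\tfrac38,\qquad\|F''(x^*)\|\le\tfrac34,\qquad\|F''(x')-F''(x)\|\le\tfrac34\|x'-x\| .$$
Hence (1.2) holds with $\gamma=L=6/5$, and Theorem 3.2 gives cubic convergence from every $x_0\in\mathbf B(x^*,R_\lambda)$. The radii for these constants, rounded to three decimals, are as follows.

| $\lambda$ | $r_\lambda$ of [14] | $R_\lambda$ | upper bound $\bar R_\lambda$ for the class (1.2) |
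|---|---|---|---|
| $2/3$ | 0.233 | 0.437 | 0.438 |
| $1$ | 0.229 | 0.444 | 0.444 |
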